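# On the Choice of $f$ in $f$-Divergence Domain Adaptation: Optimal Adversarial Training and the Exact Price of a Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial methods for unsupervised domain adaptation (UDA) minimize an $f$-divergence between source and target features. The available bounds, including those of Wang and Mao (2024), contain the ideal joint risk of the learned representation. They therefore neither guarantee that training helps nor say which divergence to train with. We answer both questions for gradient flow with unconstrained features and an exact discriminator, under the cluster assumption. For every pair of smooth positive feature densities, early-stopped $\chi^2$ training makes every classifier with small source error competitive with the best possible learner. A general divergence does the same provided that the class boundaries are $\Gamma_\phi$ times sparser, where $\Gamma_\phi$ is an explicit functional of its generator. A matching lower bound shows that no stopping rule improves this factor. At source error of order $1/K$, the factor has order $1$ for $\chi^2$, $\log K$ for KL and Jeffreys, $\sqrt K$ for Hellinger, and $K$ for Jensen–Shannon.

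## 1 Introduction

In UDA, a learner receives labelled data from a source domain and unlabelled data from a target domain, and is judged on the target. Discrepancy-based theory [1, 2] bounds the target error by the source error, a discrepancy between the domains, and the ideal joint risk $\lambda^*$. Domain-adversarial neural networks (DANN) [3] train a representation to reduce the first two terms, using the Jensen–Shannon (JS) divergence. Acuna et al. [4] extend this method to general $f$-divergences.

Wang and Mao [5] sharpen that framework through the $f$-domain discrepancy ($f$-DD), which agrees with the training objective and admits localized bounds. They report strong results for the KL, $\chi^2$ and Jeffreys divergences. Three questions about the resulting algorithms remain.

First, $\lambda^*$ depends on the representation, so training changes it. A global minimizer of the objective can have large target error [6, 7, 8], and the practical success of alignment has been attributed to inductive biases that the bounds do not capture [9]. Second, alignment has no optimality guarantee. Results under cluster-type assumptions concern self-training and contrastive learning [10, 11, 12], where alignment often serves as the baseline that fails. Third, the theory does not say how to choose $f$. Comparing bounds on a fixed representation cannot settle this, because different divergences learn different representations.

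We address these questions by analyzing the training dynamics in the idealized model of Section 2. Our contributions are as follows.

- In Section 3, we reduce training to a nonlinear diffusion and define the *price* of the divergence generated by $\phi$:
$$\Gamma_\phi(K)=\frac{1}{K\phi''(K)}\int_{1/K}^{K}\frac{x\phi''(x)}{1+x}\,dx .$$
- In Section 4, we bound the target error after training by the source error and by quantities of the *initial* representation (cf. Theorem 4.1). The bound is dimension-free, allows label shift, and needs no quantitative overlap. Up to a constant, the divergence enters only through $\Gamma_\phi$.
- In Section 5, we prove our main result. For each pair of marginals, adversarial training competes with every learner at the price $\Gamma_\phi$ (cf. Theorem 5.1). This price is exact up to factors depending only on $\phi$ and the desired accuracy (cf. Theorem 5.2).
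- In Section 6, we give problems on which the three divergences of [5] succeed, while JS training fails at every stopping time, even with exponentially small source error (cf. Corollary 6.1).

## 2 Preliminaries

**Notations and UDA Setup.** Let $\mu$ and $\nu$ be the source and target distributions of $(X,Y)$, with $Y\in\{1,\dots,k\}$ and $k\ge2$. The feature space $\mathcal Z$ is a compact Riemannian manifold without boundary, such as a sphere. It need not be connected.

At training time $t$, the input $X$ has feature $Z_t=h^t_{\rm rep}(X)$. We write $\mu_t,\nu_t$ for the laws of $Z_t$ in the two domains, and also for their densities. We assume that $\mu_0,\nu_0$ are smooth and positive. They may be arbitrarily close to having disjoint supports. A *head* is a measurable map $h:\mathcal Z\to\{1,\dots,k\}$. Its source error is $R^t_\mu(h)=\mathbb P_\mu(h(Z_t)\ne Y)$, and its target error $R^t_\nu(h)$ is defined likewise.

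Let $\rho=\mu_0+\nu_0$. For a scalar or vector-valued function $g$, put
$$\mathcal E(g)=\int\|\nabla g\|^2\rho ,$$
with the Frobenius norm in the vector case. A *score* is a smooth map $q:\mathcal Z\to\mathbb R^k$. It defines the head $h_q=\arg\max_y q_y$, with ties going to the smallest index. Equivalently, $h_q$ selects the basis vector $\mathbf e_y$ nearest to $q$. For $\pi\in\{\mu,\nu\}$, its surrogate risk on the initial features is
$$\widetilde R_\pi(q)=\mathbb E_\pi\,\ell(q(Z_0),Y),\qquad \ell(q,y)=\min\{2\|q-\mathbf e_y\|^2,1\}\ \ge\ \mathbb 1\{h_q\ne y\}.$$
The cluster assumption, in the form used in manifold regularization [13], says that some accurate score has small energy $\mathcal E(q)$. That is, the classes meet where the pooled data are sparse.

Throughout, $C$ and the constants in $\lesssim,\asymp$ depend only on $\phi$.

**Background on $f$-divergence.** For convex $\phi$ with $\phi(1)=0$, let $\mathrm D_\phi(\nu_t\|\mu_t)=\int\phi(\nu_t/\mu_t)\mu_t$. The variational formula [14] used in [5] is
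$$\mathrm D_\phi(\nu_t\|\mu_t)=\sup_{g,\ \alpha\in\mathbb R}\ \mathbb E_{\nu_t}[g+\alpha]-\mathbb E_{\mu_t}[\phi^*(g+\alpha)].\tag{1}$$
The supremum is attained at $g+\alpha=\phi'(\nu_t/\mu_t)$. The $f$-DD restricts $g$ to functions generated by an auxiliary head, and equals (1) when these functions are rich enough.

**Definition 2.1 (Regular divergence).** The generator $\phi$ is *regular of order* $p\in[0,2)$ if it is smooth on $(0,\infty)$, $\phi''>0$, and
$$\phi''(x)\asymp x^{p-2}\quad(x\ge1),\qquad \phi''(x)\lesssim x^{-2}\quad(x\le1).$$
We also call $\phi(x)=(x-1)^2$ regular, of order $p=2$.

This covers JS, the weighted Jeffreys divergences, and every power divergence from reverse KL to $\chi^2$. From now on $\phi$ is regular.

**Training Model.** We study gradient descent on the features, with the inner maximization in (1) solved exactly.

**Definition 2.2 ($\phi$-flow).** With $g_t=\phi'(\nu_t/\mu_t)$, the features evolve by
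$$\dot Z_t=-\nabla g_t(Z_t)\ \ \text{on the target},\qquad \dot Z_t=\nabla(\phi^*\circ g_t)(Z_t)\ \ \text{on the source}.$$

**Remark 2.1.** This is a population-level model with unconstrained features [15]. It describes a very expressive shared representation when the two domains occupy disjoint parts of the *input* space. The source labels train only the head. If the source label is a function of $Z_0$, this last convention costs nothing. Indeed, source features move by diffeomorphisms, so the source risk minimized over heads stays at its global minimum of zero and exerts no force on them.

## 3 Warm-Up: Alignment as Diffusion

Let $u_t=\nu_t/(\mu_t+\nu_t)$ and $v_t=1-u_t$ be the local shares of target and source data. Define
$$a(u)=x(1+x)\phi''(x)\ \ \text{at } x=\frac{u}{1-u},\qquad A'=a,\qquad \mathcal Lg=\rho^{-1}\operatorname{div}(\rho\nabla g).$$

**Lemma 3.1.** *The $\phi$-flow has a unique solution with smooth positive densities for all $t\ge0$. It moves each domain by diffeomorphisms, and*
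$$\mu_t+\nu_t=\rho,\qquad \partial_tu_t=\mathcal LA(u_t).$$
*The source flux (density times velocity) is $\rho\nabla A(u_t)$, and the target flux is its negative.*

For KL, the cancellation of the two fluxes was observed by Chen, Georgiou and Pavon [16]. The general computation is the same.

Two properties of this diffusion matter. One is its speed where the target outweighs the source by a factor $K$. The other is the drop in the potential $A$ between target-dominated and source-dominated regions.

**Definition 3.1 (Price).** For $K\ge2$, let $\theta=K/(1+K)$ and
$$a_K=\inf_{u\ge\theta}a(u),\qquad M(K)=A(\theta)-A(1-\theta)=\int_{1/K}^K\frac{x\phi''(x)}{1+x}dx,\qquad \Gamma_\phi(K)=\frac{M(K)}{K\phi''(K)}.$$

**Table 1:** Prices of common divergences as $K\to\infty$.

| Divergence | $\phi''(x)$ | $p$ | $\Gamma_\phi(K)\sim$ |
|---|---|---|---|
| $\chi^2$ | $2$ | $2$ | $1$ |
| KL | $1/x$ | $1$ | $\log K$ |
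| Jeffreys | $1/x+1/x^2$ | $1$ | $2\log K$ |
| Squared Hellinger | $x^{-3/2}/2$ | $1/2$ | $\pi\sqrt K$ |
| JS (DANN) | $1/(x(1+x))$ | $0$ | $K$ |
| Reverse KL | $1/x^2$ | $0$ | $K\log K$ |

**Remark 3.1.** Consider a class whose source share is $1/K$. Its own source data spread through it at a rate proportional to $a_K$. Source data of other classes enter at a rate proportional to $M(K)$, and a mass of order $1/K$ suffices to outnumber the correct data. The ratio of the harmful rate to the useful one is $KM(K)/a_K\asymp\Gamma_\phi(K)$. The next two sections turn this heuristic into matching bounds.

## 4 New Theory for the Trained Representation

We measure the shift on the initial features, using smooth test functions.

**Definition 4.1 (Gradient-penalized discrepancy).** For $K\ge2$ and $s>0$,
$$\mathrm D_{K,s}=\sup_{g:\mathcal Z\to[0,1]\text{ smooth}}\Big\{\int g\,d\nu_0-K\int g\,d\mu_0-s\,\mathcal E(g)\Big\}.$$

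The weight $K$ localizes the discrepancy, as in [5, 17]. Because of the penalty, $\mathrm D_{K,s}$ can be small even if the domains barely overlap. Training turns this control of smooth functions into control of all events.

**Lemma 4.1.** *At time $t=s/a_K$, every measurable $E\subseteq\mathcal Z$ satisfies*
$$\nu_t(E)\le(2K+1)\mu_t(E)+2\mathrm D_{K,s}.$$

The next lemma bounds the damage to a good classifier, and hence the growth of $\lambda^*$.

**Lemma 4.2.** *Let $q$ be a score, $K\ge2$, $t\ge0$ and $\vartheta=KM(K)\,t\,\mathcal E(q)$. For $\pi\in\{\mu,\nu\}$,*
$$R^t_\pi(h_q)\le\widetilde R_\pi(q)+\widetilde R_\mu(q)+\frac CK\big(\vartheta+\sqrt\vartheta\big).$$

Together they give a target error bound.

**Theorem 4.1.** *Let $K\ge2$, $s>0$ and $t=s/a_K$. For every head $h$,*
$$R^t_\nu(h)\le3K R^t_\mu(h)+2\mathrm D_{K,s}+\inf_q\Big\{\widetilde R_\nu(q)+6K\widetilde R_\mu(q)+C\sqrt{\Gamma_\phi(K)\,s\,\mathcal E(q)}\Big\}.$$

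**Remark 4.1.** The bound has the usual three terms, but the last two are fixed before training starts. Longer training decreases the second term and increases the third. This agrees with the failure of complete alignment under label shift [6]. No smoothness is required of $h$.

**Example 1 (Subpopulation shift).** Suppose that $\mathcal Z$ is partitioned into cells $I_j$ with $K_j:=\nu_0(I_j)/\mu_0(I_j)\le K$. Suppose also that each cell satisfies the Poincaré inequality $\gamma\int_{I_j}(g-\bar g_j)^2\rho\le\int_{I_j}\|\nabla g\|^2\rho$, where $\bar g_j$ is the $\rho$-mean on $I_j$. For $g\ge0$, Cauchy–Schwarz and $(\nu_0-K_j\mu_0)^2/\rho\le\nu_0+K_j^2\mu_0$ give
$$\int g\,(\nu_0-K\mu_0)\le\sum_j\int_{I_j}(g-\bar g_j)(\nu_0-K_j\mu_0)\le\sqrt{(1+K)\mathcal E(g)/\gamma}.$$
Hence $\mathrm D_{K,s}\le(1+K)/(4\gamma s)$. After optimizing $s$, the discrepancy and energy terms in Theorem 4.1 total at most $C\big(K\Gamma_\phi(K)\mathcal E(q)/\gamma\big)^{1/3}$.

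## 5 Sharp Bounds via Localization

We now fix the unlabelled marginals and compare the flow with all other methods. A *labelling* specifies the law of $Y$ given $X$ in each domain.

**Definition 5.1.** Let $\mathcal P(r,\beta)$ be the set of labellings for which some score $q$, called a *witness*, satisfies
$$\widetilde R_\mu(q)\le r,\qquad R^0_\nu(h_q)\le r,\qquad \mathcal E(q)\le\beta .$$
Let $\mathrm{OPT}(r,\beta)$ be the minimax expected target error over $\mathcal P(r,\beta)$. The infimum is over all randomized learners that know $r$, $\beta$, the initial representation, both marginals, and the entire labelled source distribution.

As in [5], we localize to the Rashomon set of heads with small source error. We judge the flow by the worst of these heads.

**Definition 5.2.** The error of the $\phi$-flow at time $t$ is
$$\mathrm{Err}^\phi_t(r,\beta)=\sup\big\{R^t_\nu(h):\ \text{the labelling is in }\mathcal P(r,\beta),\ R^t_\mu(h)\le r\big\}.$$

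A two-point argument shows that a function which makes the discrepancy large is an obstacle for every learner.

**Lemma 5.1.** *For every Lipschitz $g:\mathcal Z\to\mathbb R$ and all $r,\beta,\delta>0$,*
$$\nu_0(g>\delta)\le2\,\mathrm{OPT}(r,\beta)+\frac{\mathbb E_{\mu_0}g^2}{\delta^2r}+\frac{\mathcal E(g)}{\delta^2\beta}.$$

We can now state the two halves of the main result.

**Theorem 5.1 (The price suffices).** *Let $r\in(0,1]$, $\beta>0$ and $\delta\in(0,\frac12]$. Put $K=1/(\delta^2r)$ and $t=1/(\delta^2\beta a_K)$. For every pair of marginals,*
$$\mathrm{Err}^\phi_t\Big(\delta^3r,\ \frac{\delta^4\beta}{\Gamma_\phi(K)}\Big)\le6\,\mathrm{OPT}(r,\beta)+C\delta .$$

**Theorem 5.2 (The price is necessary).** *Let $r\in(0,10^{-5}]$, $\beta>0$ and $\delta\in(0,1)$. There are marginals, with $k=2$, for which $\mathrm{OPT}(r,\beta)\le2r$ and yet*
$$\inf_{t\ge0}\ \mathrm{Err}^\phi_t\Big(\delta r,\ \frac{C\,b_\delta\,\beta}{\Gamma_\phi(1/r)}\Big)\ge\frac18 .$$
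*Here $b_\delta=\delta^{-3}$, and for JS one may take $b_\delta=\log(2/\delta)$. A single deterministic labelling, shared by the two domains, works for all $t$.*

**Remark 5.1.** Fix a small accuracy $\delta$, and use $\delta^3$ in place of $\delta$ in Theorem 5.2. The two theorems then have the same source error budget. By Lemma B.2, their energy budgets differ by a factor depending only on $\delta$ and $\phi$. Thus $\beta/\Gamma_\phi(1/r)$ is the exact order of the energy up to which the flow can be guaranteed to match the best learner at level $(r,\beta)$. The lower bound holds even if the stopping time is chosen with access to the target labels.

**Remark 5.2.** Theorem 5.1 is instance-wise: $\mathrm{OPT}$ refers to the marginals at hand, while the stopping time does not depend on them. The theorem is also not vacuous, since transporting $h_q$ along the source diffeomorphism gives a head with source error at most $\delta^3r$. By Lemma 4.2, even the unchanged head $h_q$ has source error $O(\delta^3r)$, and the proof covers all heads at that level. It is therefore enough to fit the source labels over any class containing $h_q$.

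## 6 Consequences for Algorithms

Among regular divergences, the price is bounded if $p>1$, logarithmic if $p=1$, and at least polynomial if $p<1$. The threshold is therefore KL-type growth. The direction of the divergence also matters. Reverse KL has the largest price in Table 1, and adding any fixed positive multiple of KL reduces it to $O(\log K)$.

One might hope to compensate for a poor divergence by fitting the source more accurately. For JS, this can require exponential accuracy.

**Corollary 6.1.** *For every sufficiently small $r$, there is a two-class problem with the following properties.*

1. *Under the KL, Jeffreys or $\chi^2$ flow, at a suitable time, every head with source error at most $r^{4/3}$ has target error $O(r^{1/9})$.*
2. *Under the JS flow, at every time, some head with source error at most $\exp(-r^{-1/2})$ has target error at least $1/8$.*

The three divergences tested in [5] are exactly those in Table 1 whose price is at most logarithmic. Their reported average accuracies lie within one percentage point of each other, which is consistent with our results. The theory does not explain the small lead of Jeffreys, and we report no new experiments.

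## 7 Other Related Works

**Domain Adaptation.** Wu et al. [8] relax exact alignment to a bounded density ratio, and analyze representations that satisfy it under connectedness and Lipschitz assumptions. Lemma 4.1 shows that early stopping produces an approximate ratio bound without changing the objective. Guarantees under expansion or connectivity assumptions are known for self-training, label propagation and contrastive pre-training [10, 11, 12]. In their own models some have better exponents than Example 1, but they do not analyze adversarial training or compare divergences. Jiao et al. [18] analyze a contrastive-adversarial estimator under an assumption that converts excess training risk into representation error. Hanneke and Kpotufe [19] give minimax rates over classes of domain pairs, and Dong et al. [20] study optimal learners under a prior.

**$f$-divergence.** Gradient flows of divergences are usually studied with one argument fixed, as for the Fokker–Planck equation [21] and for GANs [22]. Both arguments move in [16], where there are no labels. Gradient-constrained discrepancies appear in [23]. Our proofs adapt three classical tools: the duality estimate of Pierre and Schmitt [24] in Lemma 4.1, Caccioppoli's local energy estimate in Lemma 4.2, and an Aronson–Bénilan-type bound on the time derivative (see [25]) for $\chi^2$.

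## 8 Conclusion and Future Work

In the model studied here, early-stopped adversarial training competes with every learner under the cluster assumption, and the cost of a given divergence is the explicit quantity $\Gamma_\phi$. The analysis assumes continuous time, population marginals, unconstrained features and an exact discriminator. With a restricted auxiliary head, the pooled density need not be conserved, and extending the results to that case is the main open problem. With finite samples, the faster-growing divergences are harder to estimate, which may offset their lower price. We have not optimized the powers of $\delta$ or the factor $6$.

---

# Appendices

Appendix A lists the notation, Appendix B collects technical lemmas, and Appendix C proves the results of the main text.

## A Summary of Notations

| Notation | Meaning |
|---|---|
| $\mu_t,\nu_t,\rho$ | feature densities and their conserved sum |
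| $u_t,\ v_t$ | $\nu_t/\rho$ and $\mu_t/\rho$ |
| $\mathcal L,\ \mathcal E$ | weighted Laplacian and energy |
| $a,\ A$ | diffusivity and its primitive |
| $a_K,\ M(K),\ \Gamma_\phi(K)$ | speed, potential drop and price |
| $R^t_\pi,\ \widetilde R_\pi$ | error at time $t$, surrogate risk at time $0$ |

## B Some Technical Lemmas

We repeatedly use $\int g\,\mathcal Lw\,\rho=-\int\nabla g\cdot\nabla w\,\rho$ for Lipschitz $g$ and smooth $w$. The next lemma is standard parabolic theory together with the maximum principle [26, Chs. IV–V; 27, Ch. 15].

**Lemma B.1.** *(i) Let $a:\mathbb R\to\mathbb R$ be smooth and bounded between positive constants, and let $u_0$ be smooth. Then $\partial_tu=\rho^{-1}\operatorname{div}(\rho\,a(u)\nabla u)$ has a unique smooth solution for all $t\ge0$. On each component of $\mathcal Z$, it stays between the minimum and maximum of $u_0$ on that component.*

*(ii) Let $c>0$ and $F\ge0$ be smooth on $[0,t]\times\mathcal Z$. Then $-\partial_\tau g=c\,\mathcal Lg+F$ with $g_t=0$ has a smooth solution, and $0\le g\le t\max F$.*

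**Lemma B.2.** *For $K\ge2$, we have $a_K\asymp K^p$, $M(K)\gtrsim1+K^{p-1}$ and $M(2K)\asymp M(K)$. Consequently,*
$$\Gamma_\phi(K)\asymp KM(K)/a_K\gtrsim1,\qquad \Gamma_\phi(2K)\asymp\Gamma_\phi(K).$$

*Proof.* The first claim holds because $x(1+x)\phi''(x)\asymp x^p$ for $x\ge1$, and $p\ge0$. Next, $M(K)\ge M(2)>0$, and the interval $[K/2,K]$ contributes $\asymp K^{p-1}$ to $M(K)$. Finally,
$$0\le M(2K)-M(K)\lesssim\int_K^{2K}x^{p-2}dx+\int_{1/(2K)}^{1/K}\frac{dx}x\lesssim M(K).\qquad\blacksquare$$

Given $K\ge2$, write $M=M(K)$ and $\theta=K/(1+K)$. Split $A$ into a bounded part and two tails:
$$U=\min\{(A(\theta)-A)_+,M\},\qquad V_+=(A-A(\theta))_+,\qquad V_-=(A(1-\theta)-A)_+ .$$
Then $A=A(\theta)-U+V_+-V_-$. Also put $B(u)=\int_u^1U$, so that $B'=-U$ and $0\le B(u)\le M(1-u)$. Almost everywhere,
$$\nabla U(u)\cdot\nabla A(u)=-\|\nabla U(u)\|^2,\qquad \nabla V_\pm(u)\cdot\nabla A(u)=\pm\|\nabla V_\pm(u)\|^2.\tag{2}$$

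The following lemma is what makes our bounds independent of the initial overlap.

**Lemma B.3.** *For either sign, $\int_0^t\mathcal E(V_\pm(u_\tau))^{1/2}d\tau\le C\sqrt{tM/K}$.*

*Proof.* Put $B_+(u)=\int_0^uV_+$ and $B_-(u)=\int_u^1V_-$. Both are nonnegative. By Lemma 3.1 and (2),
$$\frac d{d\tau}\int B_\pm(u_\tau)\rho=-\mathcal E(V_\pm(u_\tau)).$$
Since $\rho$ has mass $2$, Cauchy–Schwarz bounds the integral in the lemma by $\sqrt{2t\sup B_\pm}$. Using $a(u)\,du=\frac{x\phi''(x)}{1+x}dx$, we get
$$\sup B_-=\int_0^{1-\theta}u\,a(u)\,du\le\int_0^{1/K}x^2\phi''(x)\,dx\lesssim\frac1K,$$
and, if $p<2$,
$$\sup B_+=\int_\theta^1(1-u)a(u)\,du\le\int_K^\infty\frac{\phi''(x)}x\,dx\lesssim K^{p-2}.$$
Both are $O(M/K)$ by Lemma B.2.

It remains to treat $V_+$ for $\chi^2$. Here $a=2u/v^2$, and we may take $A=2/v+2\log v$, so that $0<A\le2/v$. Let $P=A(u_\tau)$ and $Q=\partial_\tau P=a\mathcal LP$. Then
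$$\partial_\tau Q=a\mathcal LQ+bQ^2,\qquad b=\frac{a'}{a^2}=\frac{(1+u)v}{2u^2}\ge v .$$
In particular, $bP\ge2+2v\log v>1$. The function $J=\tau Q+P$ is positive at $\tau=0$ and satisfies
$$\partial_\tau J-a\mathcal LJ=Q+\tau bQ^2.$$
At a first zero of $J$, the left side would be nonpositive, while the right side would equal $P(bP-1)/\tau>0$. Hence $J>0$, that is, $-Q<P/\tau$.

Now $V_+\le P$, and $V_+$ vanishes unless $u\ge\frac12$, in which case $P^2/a\le2/u\le4$. Therefore
$$\mathcal E(V_+(u_\tau))=-\int V_+(u_\tau)\frac Qa\,\rho\le\frac8\tau .$$
The integral in the lemma is at most $2\sqrt{8t}$, and $M/K\gtrsim1$. $\blacksquare$

## C Omitted Proofs

### C.1 Proof of Lemma 3.1

Let $x=\nu_t/\mu_t$. The target velocity is $-\phi''(x)\nabla x$. Since $\phi^*(\phi'(x))=x\phi'(x)-\phi(x)$, the source velocity is $x\phi''(x)\nabla x$. The source flux is thus
$$\nu_t\phi''(x)\nabla x=(\mu_t+\nu_t)\nabla A(u_t),$$
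and the target flux is its negative. The two continuity equations give $\mu_t+\nu_t=\rho$ and $\partial_tu=\mathcal LA(u)$. Lemma B.1(i), applied after modifying $a$ outside the range of $u_0$, shows that this equation has a unique global smooth solution with values in $(0,1)$.

Conversely, given that solution, the smooth vector fields $\nabla A(u_t)/v_t$ and $-\nabla A(u_t)/u_t$ generate diffeomorphisms. By uniqueness for the linear continuity equation, these push $\mu_0$ and $\nu_0$ forward to $\rho v_t$ and $\rho u_t$. They therefore solve Definition 2.2. $\blacksquare$

### C.2 Proof of Lemma 4.1

Let $w=u-Kv=(1+K)(u-\theta)$, so that $w\le1$. Put $c=\int_0^1a(\theta+\lambda(u-\theta))\,d\lambda$. Then $c$ is smooth and positive, $c\ge a_K$ wherever $w>0$, and
$$\partial_\tau w=\mathcal L(cw).$$

Take a smooth function $G$ with $0\le G(y)\le y_+$. Let $g$ be the solution in Lemma B.1(ii) with $F=G(w)/t$, so that $0\le g\le1$. Since $\mathcal L$ is symmetric, $\frac d{d\tau}\int gw\rho=-\int Fw\rho$. Hence
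$$\int g_0\,(\nu_0-K\mu_0)=\Sigma,\qquad \Sigma:=\frac1t\int_0^t\!\!\int G(w)\,w\,\rho .$$
Moreover,
$$\frac d{d\tau}\frac{\mathcal E(g_\tau)}2=\int\big(c(\mathcal Lg)^2+F\mathcal Lg\big)\rho\ge-\int\frac{F^2}{4c}\rho\ge-\frac1{4a_Kt^2}\int G(w)\,w\,\rho .$$
Integrating and using $g_t=0$ gives $\mathcal E(g_0)\le\Sigma/(2a_Kt)=\Sigma/(2s)$. Testing Definition 4.1 with $g_0$ then yields $\Sigma\le2\mathrm D_{K,s}$.

Let $G$ tend uniformly to $y\mapsto y_+$. The quantity $\int(w_\tau)_+^2\rho$ is nonincreasing in $\tau$, since its derivative is $-2\int a\|\nabla w_+\|^2\rho$. Therefore
$$\int(w_t)_+^2\rho\le2\mathrm D_{K,s}.$$
Finally, $w_+^2\ge2w-1=u-(2K+1)v$. Integrating this inequality over $E$ proves the lemma. $\blacksquare$

This proof does not use the total masses of $\mu_0$ and $\nu_0$. It therefore applies on one component of $\mathcal Z$, and from any starting time.

### C.3 Proof of Lemma 4.2

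Define
$$\zeta=\min\Big\{\min_y\|q-\mathbf e_y\|,\ 2^{-1/2}\Big\}.\tag{3}$$
This function is Lipschitz, $\|\nabla\zeta\|\le\|\nabla q\|$ almost everywhere, and $\mathbb E_{\mu_0}\zeta^2\le\widetilde R_\mu(q)/2$. Put
$$W=\int_0^t\!\!\int\zeta\,\|\nabla q\|\,\|\nabla A(u)\|\,\rho,\qquad I=\int_0^t\!\!\int\zeta^2\|\nabla U(u)\|^2\rho .$$
Both are finite.

We first follow a single example. The map $\tau\mapsto\ell(q(Z_\tau),Y)$ is Lipschitz, and its derivative vanishes almost everywhere on the set where it equals $1$. Elsewhere, $\|q-\mathbf e_Y\|<2^{-1/2}$, so $\mathbf e_Y$ is the nearest basis vector and $\|q-\mathbf e_Y\|=\zeta$. The derivative is therefore at most $4\zeta\|\nabla q\|\,\|\dot Z_\tau\|$. In either domain, density times speed equals $\rho\|\nabla A(u)\|$. Taking expectations gives
$$R^t_\pi(h_q)\le\widetilde R_\pi(q)+4W.\tag{4}$$

Next we bound $W$. By (2),
$$\frac d{d\tau}\int\zeta^2B(u)\rho=-\int\zeta^2\|\nabla U(u)\|^2\rho+2\int\zeta\,U(u)\,\nabla\zeta\cdot\nabla A(u)\,\rho .$$
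Integrating in time, and using $0\le B(u)\le Mv$ and $0\le U\le M$, we obtain
$$I\le\tfrac12M\widetilde R_\mu(q)+2MW.$$
The decomposition of $A$, Cauchy–Schwarz and Lemma B.3 give
$$W\le\sqrt{t\mathcal E(q)\,I}+C\sqrt{Mt\mathcal E(q)/K}.$$
The first term on the right is at most
$$Mt\mathcal E(q)+\frac I{4M}\le Mt\mathcal E(q)+\frac{\widetilde R_\mu(q)}8+\frac W2 .$$
Rearranging yields $4W\le\widetilde R_\mu(q)+C(\vartheta+\sqrt\vartheta)/K$. Substituting into (4) completes the proof. $\blacksquare$

### C.4 Proof of Theorem 4.1

Fix $q$, and apply Lemma 4.1 to $E=\{h\ne h_q\}$. The triangle inequality gives
$$R^t_\nu(h)\le(2K+1)\big(R^t_\mu(h)+R^t_\mu(h_q)\big)+2\mathrm D_{K,s}+R^t_\nu(h_q).$$
By Lemma 4.2, the right side is at most
$$3KR^t_\mu(h)+2\mathrm D_{K,s}+\widetilde R_\nu(q)+(4K+3)\widetilde R_\mu(q)+C(\vartheta+\sqrt\vartheta).$$
We may replace $\vartheta+\sqrt\vartheta$ by $2\sqrt\vartheta$, because the resulting bound is trivial when $\vartheta>1$. Finally, $4K+3\le6K$, and $\vartheta\le C\,\Gamma_\phi(K)\,s\,\mathcal E(q)$ by Lemma B.2. $\blacksquare$

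### C.5 Proof of Lemma 5.1

First let $g$ be smooth. We may assume that each of the last two terms is at most $1$. Consider the scores
$$q=\mathbf e_1,\qquad q'=\mathbf e_1+\frac g{2\delta}(\mathbf e_2-\mathbf e_1).$$
Give every source point the label $1$, and label the target either by $h_q$ or by $h_{q'}$. We have $\widetilde R_\mu(q')\le\mathbb E_{\mu_0}g^2/\delta^2\le r$ and $\mathcal E(q')=\mathcal E(g)/(2\delta^2)\le\beta$. So both labellings lie in $\mathcal P(r,\beta)$.

They give the learner identical information, and their target labels differ exactly on $\{g>\delta\}$. The learner's two expected errors thus sum to at least $\nu_0(g>\delta)$.

For Lipschitz $g$, take smooth $g_n\to g$ uniformly and in $H^1$, and use $\nu_0(g>\delta)\le\liminf\nu_0(g_n>\delta)$. $\blacksquare$

### C.6 Proof of Theorem 5.1

Put $s=1/(\delta^2\beta)$, so that $t=s/a_K$, and write $\mathrm{OPT}=\mathrm{OPT}(r,\beta)$. For smooth $0\le g\le1$, Lemma 5.1 and $g^2\le g$ give
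$$\mathbb E_{\nu_0}g\le\delta+\nu_0(g>\delta)\le\delta+2\,\mathrm{OPT}+K\,\mathbb E_{\mu_0}g+s\,\mathcal E(g).$$
Hence $\mathrm D_{K,s}\le\delta+2\,\mathrm{OPT}$.

Take a labelling in $\mathcal P(\delta^3r,\delta^4\beta/\Gamma_\phi(K))$ with witness $q$, and a head $h$ with $R^t_\mu(h)\le\delta^3r$. Then
$$KR^t_\mu(h)\le\delta,\qquad K\widetilde R_\mu(q)\le\delta,\qquad \Gamma_\phi(K)\,s\,\mathcal E(q)\le\delta^2 .$$

Let $\zeta$ be as in (3). Whenever $h_q(Z_0)=Y$, the surrogate loss equals $2\zeta(Z_0)^2\le1$. Applying Lemma 5.1 to $\zeta$, and using $\Gamma_\phi\gtrsim1$, we get
$$\widetilde R_\nu(q)\le\delta^3r+2\delta^2+\nu_0(\zeta>\delta)\le2\,\mathrm{OPT}+C\delta .$$
Substituting these bounds into Theorem 4.1 gives $R^t_\nu(h)\le6\,\mathrm{OPT}+C\delta$. $\blacksquare$

### C.7 Proof of Theorem 5.2

The feature space is a disjoint union of two circles $\mathcal Z_1,\mathcal Z_2$. The first needs a long time to align, and the labels on the second are mixed before that time. The input space consists of one copy of $\mathcal Z$ for each domain, and $h^0_{\rm rep}$ is the projection.

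For an arc $I$, let $\mathrm{Res}(I)=\int_Idz/\rho$. By Cauchy–Schwarz,
$$\|g(z)-g(z')\|^2\le\mathrm{Res}(I)\int_I\|\nabla g\|^2\rho\qquad(z,z'\in I).\tag{5}$$
Put $\kappa=16r$, $m=512r$ and $\sigma=\delta r/2$.

**Construction.** The circle $\mathcal Z_1$ has length $\lambda=(32\beta)^{-1/2}$ and constant $\rho$, with $\mu_0(\mathcal Z_1)=\kappa$ and $\nu_0(\mathcal Z_1)=\frac12$. Thus $\mathrm{Res}(\mathcal Z_1)\le1/(16\beta)$. Choose $v_0=\sigma$ on a half-circle $H$, and $\sigma\le v_0\le8\kappa$ on all of $\mathcal Z_1$. This is possible because the required mean of $v_0$ lies in $[\kappa,2\kappa]$.

The circle $\mathcal Z_2$ carries the remaining mass. It consists of consecutive arcs $S,N,T,N'$ with
$$\mu_0(T)=\kappa,\qquad \nu_0(\mathcal Z_2\setminus T)\le r,\qquad \rho(N\cup N')\le\delta r,$$
$$\mathrm{Res}(N),\mathrm{Res}(N')\in[\Omega,2\Omega],\qquad \mathrm{Res}(S)\le\Omega,\qquad \mathrm{Res}(T)\le\omega .$$
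The numbers $\Omega$ and $\omega\le\min\{\Omega,1/(16\beta)\}$ are fixed in Steps 3 and 4. An arc of length $l$ and constant density $d$ has mass $ld$ and resistance $l/d$, so these two quantities can be prescribed independently. Smoothing over sufficiently short intervals then gives smooth positive densities with the stated properties. Note that $\rho(S),\rho(T)\ge\frac12$.

The least energy of a transition from $0$ to $1$ across $N$ is $1/\mathrm{Res}(N)$, and likewise for $N'$. So there is a smooth $\chi:\mathcal Z\to[0,1]$ that equals $0$ on $\mathcal Z_1\cup S$, equals $1$ on $T$, and has $\mathcal E(\chi)\le4/\Omega$. Let $q=(1-\chi,\chi)$, and set $Y=h_q(Z_0)$ in both domains. This labelling lies in $\mathcal P(\delta r,8/\Omega)$.

At every time, transporting $h_q$ along the source diffeomorphism gives a head $h^\circ_t$ with zero source error. It equals $1$ on $\mathcal Z_1$.

**Step 1: $\mathrm{OPT}(r,\beta)\le2r$.** Consider any labelling in $\mathcal P(r,\beta)$, with witness $q'$. Let the learner output $h_{\hat q}$ for any score with $\widetilde R_\mu(\hat q)\le r$ and $\mathcal E(\hat q)\le\beta$.

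Each $I\in\{\mathcal Z_1,T\}$ has source mass $16r$. It therefore contains a labelled point $(z,y)$ at which the losses of $q'$ and $\hat q$ sum to at most $\frac18$. At that point both scores are within $\frac14$ of $\mathbf e_y$. By (5), they are within $\frac12<2^{-1/2}$ of $\mathbf e_y$ throughout $I$. So $h_{\hat q}=h_{q'}$ on $\mathcal Z_1\cup T$, and the target error is at most $r+\nu_0(\mathcal Z_2\setminus T)\le2r$.

**Step 2: early times.** Let $E$ be the middle half of $H$. Choose a smooth $\eta$ with $\mathbb 1_E\le\eta\le\mathbb 1_H$ and $|\eta''|\le C\beta$. On $\mathcal Z_1$, the maximum principle keeps $v_t\in[\sigma,8\kappa]$, and on this range $a\le C\sigma^{-p}$. Hence
$$\frac d{dt}\int\eta\,d\mu_t=\int\eta''\big(A(1-\sigma)-A(u_t)\big)\rho\le C\beta r(\delta r)^{-p}.$$
Initially $\int\eta\,d\mu_0\le\delta r/2$. Since $p\le2$, a sufficiently large constant $C_1$ gives
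$$\mu_t(E)\le\delta r\qquad\text{for all }t\le t_1:=\frac{r^p}{C_1b_\delta\beta}.\tag{6}$$

For JS, $v$ solves the heat equation on $\mathcal Z_1$. The arc $E$ is at distance $\lambda/8$ from the complement of $H$, so the Gaussian tail bound gives $v_t\le\sigma+16\kappa\exp(-\lambda^2/(256t))$ on $E$. Thus (6) also holds with $b_\delta=\log(2/\delta)$.

For $t\le t_1$, change $h^\circ_t$ to predict $2$ on $E$. The source error is then at most $\delta r$, and the target error is at least
$$\nu_t(E)=\rho(E)-\mu_t(E)\ge\tfrac18+\tfrac\kappa4-\delta r\ge\tfrac18 .$$

**Step 3: source data of the wrong class enter $T$.** Let $t_2$ be the first time at which $\mu_t(T)=m$, with $t_2=\infty$ if there is none. For finite $t\le t_2$, conservation of $\rho$ gives
$$\mu_t(T)\le m,\qquad \nu_t(\mathcal Z_2\setminus T)\le r+m-\kappa\le m .$$
So $u_t\ge1-2m$ somewhere in $T$, and $u_t\le2m$ somewhere in $S$.

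Use the functions $U,B$ of Appendix B at level $K_1=1/(2m)-1$, and write $M_1=M(K_1)$. Then $U(u_t)$ takes both values $0$ and $M_1$ on $S\cup N\cup T$, an arc of resistance at most $4\Omega$. By (2) and (5),
$$\frac{tM_1^2}{4\Omega}\le\int_0^t\!\!\int_{\mathcal Z_2}\|\nabla U(u_\tau)\|^2\rho=\int_{\mathcal Z_2}\big(B(u_0)-B(u_t)\big)\rho\le M_1\int_{\mathcal Z_2}(u_t-u_0)_+\rho\le2mM_1 .$$
The last step uses $(u_t-u_0)_+\le v_0$ on $T$ and $(u_t-u_0)_+\le u_t$ off $T$.

Choose $\Omega=t_1M_1/(16m)$. Then $t_2\le t_1/2$. Since $K_1\asymp1/r$, Lemma B.2 gives the required energy bound:
$$\frac8\Omega\le\frac{Cb_\delta\beta\,r^{1-p}}{M(1/r)}\le\frac{Cb_\delta\beta}{\Gamma_\phi(1/r)} .$$

**Step 4: late times.** Let $K_2=1/m$ and $s_2=a_{K_2}t_1/2$, and choose $\omega$ small enough that $\omega\le4ms_2$ as well. For $t\ge t_1$, apply Lemma 4.1 on $\mathcal Z_2$, starting at time $t_2$, with $K=K_2$ and $s=a_{K_2}(t-t_2)\ge s_2$.

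Let $g:\mathcal Z_2\to[0,1]$ be smooth, and put $d=\max_Tg-\min_Tg$. We have $\int g\,d\nu_{t_2}\le m+\max_Tg$ and $K_2\int g\,d\mu_{t_2}\ge\min_Tg$. By (5), the expression in Definition 4.1 is at most
$$m+d-\frac{s_2d^2}\omega\le m+\frac\omega{4s_2}\le2m .$$
Hence every measurable $E'\subseteq\mathcal Z_2$ satisfies
$$\nu_t(E')\le(2/m+1)\mu_t(E')+4m .$$

Let $h$ be any head with $R^t_\mu(h)\le\delta r$, for instance $h^\circ_t$, and take $E'=\{h=2\}\cap\mathcal Z_2$. Class $2$ has source mass at most $\kappa+\delta r$, so $\mu_t(E')\le\kappa+2\delta r\le m/16$. Thus $\nu_t(E')\le\frac18+5m$. Class $2$ has target mass at least $\frac12-r$, all of it in $\mathcal Z_2$. Therefore
$$R^t_\nu(h)\ge\tfrac38-6m>\tfrac13 .$$
Steps 2 and 4 together cover all $t\ge0$. $\blacksquare$

### C.8 Proof of Corollary 6.1

Apply Theorem 5.2 to JS with $\beta=1$ and $\delta=\exp(-r^{-1/2})$. This gives the second claim. It also gives $\mathrm{OPT}(r,1)\le2r$, and the labelling lies in
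$$\mathcal P\big(r\exp(-r^{-1/2}),\ C\sqrt r\big).$$

Now let $\phi$ generate KL, Jeffreys or $\chi^2$, and apply Theorem 5.1 to the same marginals with $\delta=r^{1/9}$. Its source budget is $r^{4/3}$, and its energy budget is at least $r^{4/9}/(C\log(1/r))$. For small $r$, the labelling satisfies both. The target error is therefore at most $12r+Cr^{1/9}$. $\blacksquare$
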